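# On the Lévy processes for which Markovian randomized stopping has differentiable rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the real Lévy processes for which discounted rewards of Markovian randomized stopping times are continuously differentiable inside the continuation interval. This holds for all bounded piecewise Hölder stopping rates and all bounded Hölder payoffs if and only if the process has unbounded variation, hits points, and the modulus of its characteristic exponent has lower growth index at least one. We also find the exact conditions for piecewise Lipschitz rates with smooth payoffs and for bounded measurable data. The three classes of processes are different.

*2020 MSC:* Primary 60G40; secondary 60G51, 60J35, 60J55

*Key words:* reward functional, Markovian randomized stopping times, Lévy process, local time, differentiability

## 1. Introduction

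A reward functional
$$J_\tau(x):=\mathbb E_x[e^{-r\tau}g(X_\tau)]$$
is usually computed by solving an equation on several intervals and pasting the solutions together. Consider the Markovian randomized stopping time
$$\tau=\inf\Big\{t\ge0:\int_0^t\psi(X_s)\,ds\ge \mathbf e\ \text{ or }\ X_t\notin D\Big\},\tag{1}$$
where $\psi$ is a stopping rate and $\mathbf e$ is an independent standard exponential variable. Such times serve as strategies in stopping games, see e.g. [5, 6]. If $L$ is the generator of $X$, the equation is
$$(L-r-\psi)J_\tau=-\psi g\quad\text{on }D,\tag{2}$$
and at each jump of $\psi$ one matches values and first derivatives.

Schultz [17] justified this for linear diffusions: $J_\tau$ is $C^1$ if $\psi$ is piecewise Hölder and $g$ is Hölder. The proof excludes a kink through the local time term it would create in Itô's formula. This raises the question whether local time is exactly what makes the theorem true.

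We answer the question for real Lévy processes, with $r>0$, bounded data and an interval $D$. For piecewise Lipschitz rates and smooth payoffs the answer is yes: rewards are always $C^1$ precisely when points are regular for themselves and $X$ is not compound Poisson. For the Hölder data of [17] the answer is no. There are processes with local times for which a Hölder rate and a constant payoff give a nowhere differentiable reward. What is missing is exactly the bound $|\Psi(\xi)|\ge|\xi|^{1-o(1)}$ on the characteristic exponent.

Earlier work gives sufficient conditions or formulas in special cases. Ruf [15] treats Feynman–Kac regularity for diffusions with bounded Borel potentials. For processes without positive jumps, rewards can be expressed through generalized scale functions [13], and the smoothness of scale functions is studied in [4]. Wu, Zhou and Yu [19] obtain Wiener–Hopf formulas for general Lévy processes when $D=\mathbb R$ and $\psi$ is a single step. Glau [7] proves a Feynman–Kac formula for weak solutions with discontinuous killing rates.

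The closest regularity result is Kühn's interior Schauder estimate [11]. It gives $C^1$ rewards when the transition densities satisfy $\int|p_t'|\le Ct^{-1/\alpha}$ with some $\alpha>1$, which forces $\operatorname{Re}\Psi$ to grow at least like $|\xi|^\alpha$. In spirit our result is closer to that of Alili and Kyprianou [1], who showed that smooth fit for the American put is equivalent to regularity of $0$ for a half-line.

Our main contribution is the pair of characterizations in Theorem 1 (i) and (ii), which need no a priori assumption on the Lévy measure. Part (iii) adds the case of measurable data. Theorem 2 describes how differentiability fails and separates the three conditions.

## 2. General framework

Let $X$ be a real Lévy process with Gaussian coefficient $\sigma$, Lévy measure $\nu$, generator $L$ and $\mathbb E_0[e^{i\xi X_t}]=e^{-t\Psi(\xi)}$. The zero process counts as compound Poisson. We fix $r>0$.

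A *rate* is a bounded Borel function $\psi:\mathbb R\to[0,\infty)$. For a rate $\psi$, an open set $D$ and a bounded Borel function $g$, we define $\tau$ by (1) and write $J=J_\tau$. The payoff is $0$ on $\{\tau=\infty\}$. Intervals may be unbounded, and $D=\mathbb R$ is allowed.

For $0<\beta\le1$ let $\mathcal H^\beta$ be the space of bounded $\beta$-Hölder functions on $\mathbb R$, with norm $\|h\|_{\mathcal H^\beta}=\|h\|_\infty+[h]_\beta$. A function is *Hölder* if it lies in some $\mathcal H^\beta$. It is *piecewise Hölder (Lipschitz)* if it agrees with a Hölder (Lipschitz) function on each component of the complement of a finite set.

Let $\tau^D:=\inf\{t\ge0:X_t\notin D\}$. For $q>0$ set
$$R_qh(x):=\mathbb E_x\int_0^\infty e^{-qt}h(X_t)dt,\qquad G_qh(x):=\mathbb E_x\int_0^{\tau^D}e^{-qt}h(X_t)dt,$$
$$H_qh(x):=\mathbb E_x[e^{-q\tau^D}h(X_{\tau^D})].$$
The strong Markov property gives $R_q=G_q+H_qR_q$, and Dynkin's formula reads
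$$H_q\varphi=\varphi-G_q(q-L)\varphi,\qquad\varphi\in C_b^2.\tag{3}$$

For a finite measure or a compactly supported distribution $S$ we write $\hat S(\xi)=\int e^{i\xi y}S(dy)$ and $S\star h=\int h(\cdot+y)S(dy)$. Thus $R_qh=U^q\star h$ for the potential measure $U^q$, and $\hat U^q=1/(q+\Psi)$. We put $U:=U^1$ and
$$\mathcal I:=\int_{\mathbb R}\operatorname{Re}\frac1{1+\Psi(\xi)}\,d\xi,\qquad\gamma:=\liminf_{|\xi|\to\infty}\frac{\log|1+\Psi(\xi)|}{\log|\xi|}.$$

We use the following facts, valid whenever $X$ is not compound Poisson. The first is [2, Proposition I.15]. The others are due to Kesten [10] and Bretagnolle [3], see also [2, Section II.5], [12, Theorem 7.12] and [16, Section 43].

- **(F1)** $U^q$ has no atoms.
- **(F2)** If $\mathcal I=\infty$, every point is polar. If $\mathcal I<\infty$, then $X$ hits points and $U^q$ has a bounded density.
- **(F3)** If $X$ has bounded variation, then $\mathcal I<\infty$ if and only if its drift $\mathsf d$ is not zero.
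- **(F4)** The point $0$ is regular for itself if and only if
$$\mathcal I<\infty\quad\text{and}\quad X\text{ has unbounded variation.}\tag{LT}$$
In that case $U^q$ has a continuous density $u^q$, and $\mathbb E_x[e^{-q\tau^{\mathbb R\setminus\{0\}}}]=u^q(-x)/u^q(0)$.

For $\eta>0$ let $X^\eta$ be $X$ with its jumps of modulus greater than $\eta$ deleted, and let $\Psi_\eta,L_\eta,U_\eta$ refer to $X^\eta$. With $B:=\nu|_{\{|y|>\eta\}}-\nu(|y|>\eta)\delta_0$ we have
$$L=L_\eta+B\star,\qquad\Psi=\Psi_\eta-\hat B,\qquad U=U_\eta+U_\eta*B*U.\tag{4}$$
Since $\hat B$ is bounded, $1+\Psi$ and $1+\Psi_\eta$ have comparable real parts and comparable moduli. Hence truncation changes neither $\gamma$, nor the finiteness of $\mathcal I$, nor (LT).

## 3. Main result

**Theorem 1.** Let $X$ be a real Lévy process and $r>0$.

1. **(i)** $J_\tau\in C^1(D)$ for all open intervals $D$, all piecewise Lipschitz rates $\psi$ and all $g\in C_b^3(\mathbb R)$ if and only if (LT) holds.
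2. **(ii)** $J_\tau\in C^1(D)$ for all open intervals $D$, all piecewise Hölder rates $\psi$ and all Hölder $g$ if and only if (LT) holds and $\gamma\ge1$.
3. **(iii)** $J_\tau\in C^1(D)$ for all open sets $D$, all rates $\psi$ and all bounded Borel $g$ if and only if $U$ has a density in $W^{1,1}(\mathbb R)$.

**Theorem 2.** Let $r>0$.

1. **(i)** Suppose that $X$ is not compound Poisson. Let $D=(a,b)$, $\psi$ and $g$ be as in Theorem 1 (i), and let $z\in D$ be such that $\nu$ has no atom at $a-z$ or $b-z$. Set
$$c:=(\psi(z+)-\psi(z-))\,(g(z)-J(z)).$$
If $X$ has bounded variation and drift $\mathsf d\ne0$, then $J$ has one-sided derivatives at $z$, and $J'(z+)-J'(z-)=-c/\mathsf d$. If $\mathcal I=\infty$ and $c\ne0$, the difference quotients of $J$ at $z$ are unbounded.
2. **(ii)** If $\gamma<1$, there is a Hölder rate for which the reward with $D=\mathbb R$ and $g=1$ is nowhere differentiable.
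3. **(iii)** For each $s\in(0,1]$ there is a symmetric Lévy process with (LT) and $\gamma=s$ such that $U$ has no density in $W^{1,1}(\mathbb R)$. If $s\le\frac12$, its reward for $D=\mathbb R\setminus\{0\}$, $\psi=0$ and $g=1$ is not in $C^1(D)$.

**Remark.** By Theorem 2 (iii), the three conditions in Theorem 1 are different, and intervals cannot be replaced by open sets in Theorem 1 (i).

The condition in Theorem 1 (ii) holds if $\sigma>0$, and for stable processes of index greater than one. For index one it holds exactly when the Lévy measure is asymmetric: the integrand of $\mathcal I$ is then of order $1/(|\xi|\log^2|\xi|)$, and otherwise of order $1/|\xi|$. With $\psi=0$, Theorem 1 (i) shows that discounted two-sided exit probabilities are $C^1$ under (LT) alone. Without positive jumps this is the known differentiability of scale functions, cf. [4].

The proof has two main steps. Lemma 5 expresses $J$ locally by convolutions whose kernels are continuous under (LT). Large jumps carry the boundary singularities of $J$ into these convolutions, and for $\gamma\le1$ the kernels need not gain a full derivative on bounded functions. Lemma 7 shows that the singularities have bounded variation, up to a Hölder remainder, and for functions of bounded variation a continuous kernel suffices.

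The first lemma collects standard consequences of the Markov property.

**Lemma 3.** Let $D$ be open, $g$ bounded Borel, $f:=\psi(g-J)-rJ$ and $q\ge r+\|\psi\|_\infty$. Then
$$J=H_qg+G_q(qJ+f),\tag{5}$$
and $-LJ=f$ in the sense of distributions on $D$. If $0<\rho\le1$ and $(x-\rho,x+\rho)\subset D$, then
$$|J(x)-qR_qJ(x)|\le C\|g\|_\infty\,q^{-1}\rho^{-2},\tag{6}$$
where $C$ depends only on $X$, $r$ and $\|\psi\|_\infty$.

*Proof.* Realize stopping and discounting by an independent Poisson clock of rate $q$. At a ring at time $t$, we stop with probability $\psi(X_t)/q$, lose the payoff with probability $r/q$, and continue otherwise. Since $qJ+f=\psi g+(q-r-\psi)J$, conditioning on the first ring gives (5).

Let $\varphi\in C_c^\infty(D)$ and mark objects belonging to $-X$ by an asterisk. By (3), $G_q^*(q-L^*)\varphi=\varphi$. Hunt's switching identity [2, Theorem II.5] says that $G_q$ and $G_q^*$ are adjoint with respect to Lebesgue measure. Hence
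$$\int G_qh\,(q-L^*)\varphi\,dx=\int h\varphi\,dx$$
for bounded Borel $h$. Together with (3) this gives $\int H_qh\,(q-L^*)\varphi\,dx=0$ for $h\in C_c^\infty(\mathbb R)$. The left side is the integral of $h$ against a finite signed measure, so it vanishes for all bounded Borel $h$. Now (5) yields $(q-L)J=qJ+f$ on $D$.

For (6), choose $\varphi\in C_b^2$ with $\varphi\ge0$, $\varphi(x)=0$, $\varphi=1$ off $(x-\rho,x+\rho)$ and $\|L\varphi\|_\infty\le C\rho^{-2}$. By (3), $H_q1(x)=H_q\varphi(x)\le Cq^{-1}\rho^{-2}$. By (5),
$$J-qR_qJ=R_qf+H_q\big(g-R_q(qJ+f)\big).$$
As $|qJ+f|\le q\|g\|_\infty$, the claim follows. ∎

**Lemma 4.** Let $\gamma\ge1$. Then $U$ has a density $u$, and for every $s\in(0,1)$
$$\|u(\cdot+t)-u\|_{L^1}\le C_s|t|^s,\qquad t\in\mathbb R.\tag{7}$$
If $x,y$ have distance at least $\rho\in(0,1]$ from $D^c$, then
$$|H_qg(x)-H_qg(y)|\le C_q\|g\|_\infty\rho^{-2}|x-y|^{1/4}.\tag{8}$$

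**Remark.** This is a Schauder-type bound with an arbitrarily small loss, and we use it only as a tool. We include a proof because the hypotheses of [11] need not hold.

*Proof.* By (4) it suffices to prove (7) for bounded jumps. Then $U$ has a finite first moment. Let $\varphi$ be a Schwartz function with $\hat\varphi$ supported in $\{\frac12\le|\xi|\le2\}$, and let $\varphi_N:=N\varphi(N\cdot)$ for $N\ge1$. We claim that
$$\|\varphi_N*U\|_{L^1}\le CN^{-s}.\tag{9}$$

Take a smooth $\omega:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$, and set
$$\tilde U:=\int_0^\infty\omega(N^st)\,e^{-t}\,\mathbb P_0(X_t\in\cdot)\,dt.$$
The measure $U-\tilde U$ has mass at most $2N^{-s}$. Fix $s'\in(s,1)$. Integrating by parts $n$ times in $t$, we bound the Fourier transform of $\tilde U$ on the support of $\hat\varphi_N$ by
$$C_n\big(N^{-s}|1+\Psi(\xi)|\big)^{-n}\le C_n'N^{-n(s'-s)}.$$
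For large $n$ this gives $\|\varphi_N*\tilde U\|_\infty\le CN^{-2}$. So the integral of $|\varphi_N*\tilde U|$ over $[-N,N]$ is at most $C/N$. By Markov's inequality the same holds for the integral over the complement. This proves (9).

Applying (9) to $\varphi'$ gives $\|(\varphi_N*U)'\|_{L^1}\le CN^{1-s}$. Hence the dyadic Littlewood–Paley series of $U$ converges in $L^1$, and (7) follows from $\sum_{j\ge0}2^{-js}\min(1,2^j|t|)\le C|t|^s$.

The function $h:=H_qg$ is a reward with discount rate $q$ and stopping rate $0$. For $\lambda\ge1+q$, the identity $R_\lambda h=R_1(h-(\lambda-1)R_\lambda h)$ and (7) give $[R_\lambda h]_{1/2}\le C\|g\|_\infty$. By (6),
$$|h(x)-h(y)|\le C\|g\|_\infty\big(\lambda^{-1}\rho^{-2}+\lambda|x-y|^{1/2}\big).$$
For $0<|x-y|\le1$ take $\lambda=(1+q)|x-y|^{-1/4}$. Otherwise (8) is trivial. ∎

**Lemma 5.** Let $\eta>0$ and $p:=1+\Psi_\eta$. Let $\chi\in C_c^\infty((-5\eta,5\eta))$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[-4\eta,4\eta]$, and set $k:=\chi U_\eta$. There is a distribution $K$ supported in $[-6\eta,6\eta]$ with
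$$|\hat K|\le C\Big(\operatorname{Re}\frac1p\Big)^2\tag{10}$$
such that, in the setting of Lemma 3,
$$J=k\star F+K\star J,\qquad F:=J+f+B\star J,\tag{11}$$
as distributions on $\{x:[x-6\eta,x+6\eta]\subset D\}$.

**Remark.** Cutting off a fundamental solution is the classical construction of a parametrix. The point of the lemma is that the error is controlled by the integrand of Kesten's test.

*Proof.* We have $1-L_\eta=P\star$, where $P$ is a distribution supported in $[-\eta,\eta]$ with $\hat P=p$. Set $K:=\delta_0-P*k$. Then $J=k\star(P\star J)+K\star J$. By Lemma 3 and (4), $P\star J=F$ on $D$. This gives (11).

Write $\chi(y)=\int e^{i\theta y}m(\theta)d\theta$ with a Schwartz function $m$. Fix $\xi$ and let $\Delta(\theta):=p(\xi+\theta)-p(\xi)$ and $w:=\Delta/p(\xi)$. Then
$$\hat K(\xi)=\int m\Big(1-\frac1{1+w}\Big)d\theta=\int m\Big(w-w^2+w^3-\frac{w^4}{1+w}\Big)d\theta.$$
For $j=0,\dots,3$ we have $\chi P^{*j}=P^{*j}$, that is, $\int m(\theta)p(\xi+\theta)^jd\theta=p(\xi)^j$. Therefore the terms $w,w^2,w^3$ integrate to zero, and
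$$\hat K(\xi)=-\int\frac{m(\theta)\Delta(\theta)^4}{p(\xi)^3\,p(\xi+\theta)}\,d\theta.\tag{12}$$

Every characteristic exponent satisfies
$$\Psi(\xi+\theta)-\Psi(\xi)-\Psi(\theta)=\sigma^2\xi\theta-\int(1-e^{i\xi y})(1-e^{i\theta y})\,\nu(dy).\tag{13}$$
By Cauchy–Schwarz, the right side has modulus at most $2\sqrt{\operatorname{Re}\Psi(\xi)\operatorname{Re}\Psi(\theta)}$. Applied to $\Psi_\eta$, this gives
$$|\Delta(\theta)|\le C(1+\theta^2)\sqrt{\operatorname{Re}p(\xi)}.$$
Exchanging the roles of $\xi$ and $\xi+\theta$ and using $|p|\ge1$, we also get $|p(\xi)|\le C(1+\theta^2)|p(\xi+\theta)|$. Inserting both bounds into (12) yields $|\hat K|\le C(\operatorname{Re}p)^2/|p|^4$, which is (10). ∎

Let $\|v\|_{BV}$ be the sum of $\|v\|_\infty$ and the pointwise total variation of $v$ on $\mathbb R$. Let $\mathcal A^\beta$ be the space of functions $v+h$ with $\|v\|_{BV}<\infty$ and $h\in\mathcal H^\beta$. Its norm is the infimum of $\|v\|_{BV}+\|h\|_{\mathcal H^\beta}$ over all such decompositions. These spaces grow as $\beta$ decreases.

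**Lemma 6.**

1. **(i)** Let $\mu$ be a measure and $\omega\mapsto f_\omega(x)$ measurable for each $x$. If $\|f_\omega\|_{\mathcal A^\beta}\le Z(\omega)$ with $Z$ integrable, then $\|\int f_\omega\,d\mu\|_{\mathcal A^\beta}\le\int Z\,d\mu$.
2. **(ii)** $\|f_1f_2\|_{\mathcal A^\beta}\le C\|f_1\|_{\mathcal A^\beta}\|f_2\|_{\mathcal A^\beta}$.

*Proof.* (i) The set of pairs with $\|v\|_{BV}+\|h\|_{\mathcal H^\beta}\le1$ is convex, and compact for pointwise convergence. Hence so is the unit ball of $\mathcal A^\beta$. By the Hahn–Banach theorem, the norm, extended by $\infty$ to all other functions, is a supremum of finite linear combinations of point evaluations. This implies (i).

(ii) Only mixed products $vh$ need attention. Let $I$ be an interval and $\pi$ the nearest point projection onto $\bar I$. Then $1_Ih$ differs from $h\circ\pi$ by a step function with at most two break points. Thus $\|1_Ih\|_{\mathcal A^\beta}\le C\|h\|_{\mathcal H^\beta}$. A bounded monotone $v$ equals $\inf v+\int_{\inf v}^{\sup v}1_{\{v>t\}}dt$. Now use (i) and the Jordan decomposition. ∎

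**Lemma 7.** Let $D$ be an open interval.

1. **(i)** If $\psi$ is piecewise Lipschitz and $g\in C_b^3$, then $J\in\mathcal A^1$.
2. **(ii)** If $\gamma\ge1$, $\psi$ is piecewise Hölder and $g$ is Hölder, then $J\in\mathcal A^\beta$ for some $\beta>0$.

In both cases $J$ is continuous on $D$, provided $X$ is not compound Poisson.

*Proof.* Fix $q>r+\|\psi\|_\infty$. Let $T=T_1<T_2<\dots$ be the arrival times of an independent Poisson process of rate $q$.

*Step 1: removing the rate.* Let $g$ and the pieces of $\psi$ lie in $\mathcal H^\beta$. We show that $H_qg\in\mathcal A^\beta$ implies $J\in\mathcal A^\beta$.

For each path, $I_n:=\{x:x+X_t\in D\text{ for all }t\le T_n\}$ is an interval. Since $qG_qh(x)=\mathbb E_0[1_{I_1}(x)h(x+X_T)]$, Lemma 6 shows that $G_q$ preserves $\mathcal A^\beta$. Hence $h_0:=H_qg+G_q(\psi g)\in\mathcal A^\beta$.

Set $\kappa:=1-(r+\psi)/q$ and $\vartheta:=1-r/q$, so that $0\le\kappa\le\vartheta<1$. Iterating (5) gives
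$$J(x)=h_0(x)+\sum_{n\ge1}\mathbb E_0\Big[1_{I_n}(x)\prod_{i=1}^n\kappa(x+X_{T_i})\;h_0(x+X_{T_n})\Big].$$
As a function of $x$, the product over $i$ has at most $Cn$ break points. On each interval between them, and at each of them, it agrees with a function of $\mathcal H^\beta$-norm at most $Cn\vartheta^n$. By Lemma 6 the $n$-th summand has $\mathcal A^\beta$-norm at most $Cn^2\vartheta^n$. Thus $J\in\mathcal A^\beta$.

*Step 2: smooth payoffs.* For $g\in C_b^3$, (3) gives
$$H_qg=g+qG_q\phi,\qquad\phi:=q^{-1}(L-q)g,\qquad\|\phi\|_{\mathcal H^1}\le C\|g\|_{C_b^3}.\tag{14}$$
So $H_qg\in\mathcal A^1$, and (i) follows. For (ii) it remains to treat $H_qg$ with $g\in\mathcal H^\alpha$ and $\gamma\ge1$. If $D=\mathbb R$, then $H_qg=0$.

*Step 3: half-lines.* By translation and reflection we may take $D=(0,\infty)$. Let $M:=\inf_{t\le T}X_t$. By quasi-left-continuity, $\{T<\tau^D\}=\{M>0\}$ almost surely. Hence
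$$V(x):=1-H_q1(x)=\mathbb P_0(x+M>0)$$
is nondecreasing and vanishes on $(-\infty,0]$.

First let $g\in C_b^3$. By the Wiener–Hopf factorization [2, Theorem VI.5], $M$ and $X_T-M$ are independent. With $\Phi(y):=\mathbb E_0[\phi(y+X_T-M)]$, formula (14) becomes
$$H_qg(x)=\Phi(0)V(x)+g(x)+\mathbb E_0\big[\Phi((x+M)^+)-\Phi(0)\big].$$
In particular $H_qg=\lambda V+\ell$, where $|\lambda|+\|\ell\|_{\mathcal H^1}\le C\|g\|_{C_b^3}$.

Now let $g\in\mathcal H^\alpha$. Differences of successive dyadic mollifications give $g=\sum_{j\ge0}g_j$ with
$$\|g_j\|_\infty\le C2^{-j\alpha},\qquad\|g_j\|_{C_b^3}\le C2^{3j}.$$
Write $H_qg_j=\lambda_jV+\ell_j$ and let $\rho_j:=2^{-4j}$. Comparing the values at $0$ and $\rho_j$, we find
$$|\lambda_j|V(\rho_j)\le2\|g_j\|_\infty+C2^{3j}\rho_j\le C2^{-j\alpha}.$$
Since $V$ is monotone, $v_j:=\lambda_jV(\cdot\wedge\rho_j)$ satisfies $\|v_j\|_{BV}\le C2^{-j\alpha}$. The remainder
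$$w_j:=H_qg_j-v_j=\ell_j+\lambda_j\big(V(\cdot\vee\rho_j)-V(\rho_j)\big)$$
satisfies $\|w_j\|_\infty\le C2^{-j\alpha}$. By (8), $[w_j]_{1/4}\le C2^{3j}\rho_j^{-2}=C2^{11j}$. Therefore
$$[w_j]_\beta\le(2\|w_j\|_\infty)^{1-4\beta}[w_j]_{1/4}^{4\beta}$$
is summable for small $\beta>0$, and $H_qg=\sum v_j+\sum w_j\in\mathcal A^\beta$.

*Step 4: bounded intervals.* We use Schwarz's alternating method. Let $D=(a,b)$, and let $H^+$ and $H^-$ be the operators $H_q$ for $(a,\infty)$ and $(-\infty,b)$. Consider the system
$$g^+=g-H^-g^-\ \text{ on }(-\infty,a],\qquad g^-=g-H^+g^+\ \text{ on }[b,\infty)$$
for two unknown functions $g^\pm$. It is a contraction in the supremum norm, with constant $\max(H^+1(b),H^-1(a))<1$. So it has a bounded Borel solution.

By (8), $g^+$ and $g^-$ are Hölder on their half-lines, and we extend them continuously by constants. The function $H^+g^++H^-g^-$ equals $g$ off $D$, and it is invariant under $H_q$ by the strong Markov property. Hence it equals $H_qg$, and Step 3 completes the proof of (ii).

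*Step 5: continuity.* A function in $\mathcal A^\beta$ has countably many discontinuities. By (F1), $R_qJ$ is therefore continuous for every $q$. By (6), $qR_qJ\to J$ locally uniformly on $D$. ∎

*Proof (of Theorem 2).* **(i)** Assume $z=0$ and choose $\eta$ with $[-7\eta,7\eta]\subset D$. By Lemmas 6 and 7, the functions $J$ and $F$ in (11) lie in $\mathcal A^1$, so they have locally bounded variation. Moreover $J$ is continuous off $\{a,b\}$. The assumption on $\nu$ makes $B\star J$ continuous at $0$. Hence the measure $dF$ has mass $c$ at $0$.

Suppose that $X$ has bounded variation and $\mathsf d\ne0$. By (F2), (F3) and (10), $k$ and $K$ are bounded functions. By (11), $J$ is Lipschitz near $0$. Lemma 3 now reads
$$-\mathsf d\,J'(x)=f(x)+\int\big(J(x+y)-J(x)\big)\,\nu(dy)$$
for almost all $x$ near $0$. The integral is continuous at $0$ by dominated convergence, while $f$ jumps by $c$. This gives the first assertion.

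Suppose next that $\mathcal I=\infty$. Choose an even $\varphi\in C_c^\infty((-1,1))$ with $\varphi\ge0$, $\hat\varphi\ge0$ and $\varphi(0)=1$. For $0<\varepsilon<\eta$ put $\varphi^\varepsilon:=\varphi(\cdot/\varepsilon)$ and $e_\varepsilon:=U_\eta*\varphi^\varepsilon$. Differentiating (11) and testing with $\varphi^\varepsilon$ gives
$$\int\varphi^\varepsilon\,dJ=\int(k*\varphi^\varepsilon)\,dF+\int(K*\varphi^\varepsilon)\,dJ.\tag{15}$$
All integrands are supported in $[-7\eta,7\eta]$.

Let $S_{y,\varepsilon}$ be the entrance time of $X^\eta$ into $[y-\varepsilon,y+\varepsilon]$. The strong Markov property yields
$$U_\eta([y-\varepsilon,y+\varepsilon])\le\mathbb E_0[e^{-S_{y,\varepsilon}}]\,U_\eta([-2\varepsilon,2\varepsilon]).$$
Covering $[-2\varepsilon,2\varepsilon]$ by a fixed number of shorter intervals and applying this inequality to each, we get $U_\eta([-2\varepsilon,2\varepsilon])\le Ce_\varepsilon(0)$. Consequently
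$$e_\varepsilon(y)\le C\,\mathbb E_0[e^{-S_{y,\varepsilon}}]\,e_\varepsilon(0).$$
For $y\ne0$ the expectation tends to $0$ with $\varepsilon$, by quasi-left-continuity and (F2).

We have $0\le k*\varphi^\varepsilon\le e_\varepsilon$, with equality on the right at $0$. By dominated convergence, the first term on the right of (15) is $(c+o(1))e_\varepsilon(0)$. For the second term, (10), Fourier inversion and (F1) give
$$\|K*\varphi^\varepsilon\|_\infty\le C\int\frac{\widehat{\varphi^\varepsilon}}{|p|^2}\,d\xi=2\pi C\int e_\varepsilon\,dU_\eta=o(e_\varepsilon(0)).$$
Finally, by Fatou's lemma,
$$\frac{e_\varepsilon(0)}\varepsilon=\frac1{2\pi}\int\hat\varphi(\varepsilon\xi)\operatorname{Re}\frac1{p(\xi)}\,d\xi\longrightarrow\infty.$$
So for $c\ne0$ the left side of (15) is not $O(\varepsilon)$. It equals $-\int(\varphi^\varepsilon)'(J-J(0))\,dx$, which would be $O(\varepsilon)$ if the difference quotients at $0$ were bounded.

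**(ii)** Choose $s\in(\gamma,1)$ and numbers $\xi_j\ge1$ with $\xi_{j+1}\ge2\xi_j$ and $|\Psi(\xi_j)|\le\xi_j^s$. Set
$$W(x):=\sum_j\frac{\cos(\xi_jx)}{\xi_j},\qquad w(x):=\operatorname{Re}\sum_j\frac{r+\Psi(\xi_j)}{\xi_j}\,e^{i\xi_jx}.$$
Both functions lie in $\mathcal H^\beta$ for $\beta<1-s$, and $R_rw=W$. For small $\varepsilon>0$ let
$$J_0:=\tfrac12+\varepsilon W,\qquad\psi:=\frac{r/2+\varepsilon w}{1-J_0}.$$
Then $\psi$ is a Hölder rate and $J_0=R_r(\psi(1-J_0))$. By the resolvent identity, $J_0$ solves (5) with $D=\mathbb R$ and $g=1$. That equation is a contraction in the supremum norm, so $J=J_0$.

It remains to see that $W$ is nowhere differentiable. We recall the standard argument, cf. [9]. Let $\varphi$ be a Schwartz function with $\hat\varphi$ supported in $(\frac12,2)$ and $\hat\varphi(1)=1$. Then
$$\xi_j\int\big(W(x+y/\xi_j)-W(x)\big)\varphi(y)\,dy=\tfrac12e^{i\xi_jx}.$$
If $W'(x)$ existed, the left side would tend to $W'(x)\int y\varphi(y)\,dy=0$.

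**(iii)** We use a lacunary Lévy measure of the kind introduced by Orey [14]. Let $N_j:=2^{j!}$, $c_j:=N_{j-1}^{s-2}$ and
$$\Psi(\xi):=\sum_{j\ge2}c_jN_j^2\sin^2(\pi\xi/N_j).$$
The corresponding $\nu$ has mass $c_jN_j^2/4$ at each of $\pm2\pi/N_j$. It is a Lévy measure since $\sum c_j<\infty$. The variation is unbounded since $c_jN_j\ge1$.

At $\xi=N_j$ the terms with index at most $j$ vanish, so
$$\Psi(N_j)\le\pi^2N_j^2\sum_{i>j}c_i\le CN_j^s.\tag{16}$$
For $N_j/2\le\xi\le N_{j+1}/2$ and $j\ge2$, write $\xi=nN_j+t$ with an integer $1\le n\le N_{j+1}$ and $|t|\le N_j/2$. The terms with indices $j$ and $j+1$ give
$$\Psi(\xi)\ge4c_jt^2+4c_{j+1}\xi^2\ge\max\big(\xi^s,\ c_jt^2+c_{j+1}n^2N_j^2\big).$$
Hence $\gamma=s$. Moreover, for $j\ge4/s$,
$$\int_{N_j/2}^{N_{j+1}/2}\frac{d\xi}{\Psi(\xi)}\le\sum_{n\le N_{j+1}}\frac{\pi}{nN_j\sqrt{c_jc_{j+1}}}\le\frac{\pi(1+\log N_{j+1})}{N_{j-1}}.$$
This is summable, so (LT) holds. A density in $W^{1,1}$ would force $\xi/(1+\Psi(\xi))\to0$ by the Riemann–Lebesgue lemma, contrary to (16).

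Now let $s\le\frac12$. By (F4) it suffices to show that $u^r\notin C^1(\mathbb R\setminus\{0\})$. Choose $\zeta\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int\zeta\,d\nu>0$. Write $\zeta(y)=\int e^{i\theta y}m(\theta)d\theta$, so that $\int m=0$. Put
$$p_j:=r+\Psi(N_j),\qquad\Delta_j(\theta):=\Psi(N_j+\theta)-\Psi(N_j).$$
Only atoms with index greater than $j$ contribute to (13) at $\xi=N_j$. Thus $|\Delta_j(\theta)-\Psi(\theta)|\le C|\theta|N_j^{s-1}$. Since $p_j\to\infty$ and $p_j/(p_j+\Delta_j)\le1+|\Delta_j|/r$, dominated convergence gives
$$p_j^2\,\widehat{\zeta u^r}(N_j)=-\int m\,\Delta_j\,\frac{p_j}{p_j+\Delta_j}\,d\theta\longrightarrow-\int m\Psi\,d\theta=L\zeta(0)=\int\zeta\,d\nu.$$
By (16), $p_j^2\le CN_j$. So $\widehat{\zeta u^r}(\xi)$ is not $o(1/\xi)$, and $\zeta u^r$ is not $C^1$. ∎

*Proof (of Theorem 1).* We begin with sufficiency. In each case $J$ is continuous on $D$. For (i) and (ii) this is part of Lemma 7. For (iii) it follows from (6), because $U^q$ is absolutely continuous for $q\ge1$, which makes $R_qJ$ continuous. As $\eta$ is arbitrary, it suffices to show that $k\star F$ and $K\star J$ in (11) are $C^1$.

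**(i)** By (F4) applied to $X^\eta$, the kernel $k$ is a continuous function. By (10) and $\mathcal I<\infty$, $\hat K$ is integrable, so $K$ is continuous too. If $\kappa$ is continuous with compact support and $v$ has locally bounded variation, then
$$(\kappa\star v)'(x)=\int\kappa(y-x)\,dv(y)\tag{17}$$
is continuous. Since $J,F\in\mathcal A^1$ by Lemmas 6 and 7, we are done.

**(ii)** Now $J,F\in\mathcal A^\beta$ for some $\beta>0$. Their parts of bounded variation are covered by (17).

For the Hölder parts we note that both kernels satisfy (7). For $k$ this follows from Lemma 4 applied to $X^\eta$. For $K$, (10) and $\gamma\ge1$ give $\int|\xi|^s|\hat K|\,d\xi<\infty$ for all $s\in(0,1)$, so $K$ is $s$-Hölder with compact support.

Let $\kappa\in\{k,K\}$, $h\in\mathcal H^\beta$ and $s\in(1-\beta,1)$. The second differences of $\kappa\star h$ with step $t$ are bounded by
$$\|\kappa(\cdot+t)-\kappa\|_{L^1}\,\|h(\cdot+t)-h\|_\infty\le C|t|^{s+\beta}.$$
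As $s+\beta>1$, a bounded continuous function with this property is $C^1$, see [18, Chapter V, §4].

**(iii)** By (4), $U_\eta=U-U*B*U_\eta$ has a density in $W^{1,1}$. Hence $k\in W^{1,1}$ and $|p(\xi)|^{-1}\le C/(1+|\xi|)$. By (10), $\hat K$ and $\xi\hat K$ are square integrable. As $K$ has compact support, $K\in W^{1,1}$. The convolution of a $W^{1,1}$ function with a bounded function is $C^1$.

We turn to necessity, for which we take $D=\mathbb R$. Suppose that (LT) fails, and let $g=1$ and $\psi=1_{[0,\infty)}$. Then $J\le1/(1+r)$, so $c>0$ at $z=0$. If $X$ is not compound Poisson, then by (F3) one of the two cases of Theorem 2 (i) applies, and $J$ is not differentiable at $0$.

If $X$ is compound Poisson, let $S$ be its first jump time and $A_t(x):=\int_0^t\psi(x+X_s)ds$ under $\mathbb P_0$. For every $x<0$ we have $A_t(0)-A_t(x)\ge t\wedge S$. Therefore
$$J(0)-J(x)=r\,\mathbb E_0\int_0^\infty e^{-rt}\big(e^{-A_t(x)}-e^{-A_t(0)}\big)dt\ge r\,\mathbb E_0\int_0^\infty e^{-(r+1)t}(t\wedge S)\,dt>0,$$
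and $J$ is discontinuous at $0$. Thus (LT) is necessary in (i) and (ii). The necessity of $\gamma\ge1$ in (ii) is Theorem 2 (ii).

For (iii) take $\psi=1$, so that $J=R_{r+1}g$. Since $R_1h=R_{r+1}(h+rR_1h)$, the function $R_1h$ is $C^1$ for every bounded Borel $h$. As in [8], $U$ then has a density $u$: for a Lebesgue null set $N$, the continuous function $R_11_N$ vanishes almost everywhere and hence at $0$. Furthermore,
$$n\big(R_1h(1/n)-R_1h(0)\big)=\int h(y)\,n\big(u(y-1/n)-u(y)\big)\,dy$$
converges for every $h\in L^\infty$. Since $L^1$ is weakly sequentially complete, these difference quotients of $u$ converge weakly in $L^1$. Their limit is the distribution $-u'$, so $u\in W^{1,1}(\mathbb R)$. ∎
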